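# Anchored Cross-regularization: Tuning Exponentially Many Regularizers with a Constant Number of Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation over $k$ regularization parameters trains a number of models exponential in $k$. Cross-regularization follows validation gradients instead, but its fixed points need not be cross-validation optima. We prove that validation gradients do reach the global optimum in high dimension, provided the law of the data singles out no direction except the signal. For any smooth, strongly convex training loss and any family of subexponentially many (in the dimension) convex regularizers, a noise-injected variant comes within $\varepsilon$ of the test loss of the best retrained model. It uses $\mathrm{poly}(1/\varepsilon)$ weight-decay fits, whatever the size of the family. For least squares, the validation gradient at one trained model detects any regularizer that would do better, and the original layerwise norm rule has no spurious fixed points. Without the symmetry, every first-order method can be forced to use exponentially many training gradients.

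## 1 Introduction

Choosing one of $J$ regularizers for each of $k$ layers gives $J^k$ models. Their test losses are coupled through training and have no evident convex structure. Exhaustive search finds the best model at exponential cost, and hypergradient methods guarantee only stationary points. Brito [1] proposed a cheaper route, cross-regularization, in which training gradients move the model and validation gradients move the complexity controls. Nothing is differentiated through training. The equivalence with cross-validation stated there fails in general (Section 5.1). This leaves open whether such feedback can find the best regularizer.

We show that it can, under a symmetry assumption on the data. In high dimension, every convex regularizer then has the same effect as weight decay toward a noisy copy of the signal, which we call an anchor. A validation gradient measures the quality of an anchor, and injected noise lets one anchor imitate any worse one. The main step is a fixed-point argument: if a regularizer cannot produce a better anchor in one step, then training to convergence with it cannot do so either.

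The guarantee covers classification and regression, nonsmooth and nonseparable penalties, and unknown input spectra. It needs no prior on the signal and no model of the labels. The validation set only has to be large compared with the logarithm of the number of regularizers.

## 2 Background and Related Work

### 2.1 Validation-Gradient Optimization

Exact hypergradients require implicit or unrolled differentiation [2, 3]. One-step approximations [4] are accurate when the training iteration contracts quickly [5]. Fully first-order bilevel methods reach stationary points [6]. Castera et al. [7] select one weight-decay parameter in a single pass, with a guarantee for a prescribed training loss. Our guarantee concerns the global minimum of the test loss over a large family.

### 2.2 Adaptive Regularization by Message Passing

The closest tuning result is due to Mousavi, Maleki and Baraniuk [8]. For linear regression with an i.i.d. Gaussian design, they show that greedily tuned approximate message passing matches the best LASSO. Metzler et al. [9] study greedy tuning for general denoisers under a monotonicity condition. Orthogonal and vector approximate message passing (VAMP) handle rotationally invariant designs [10, 11], with adaptive [12] and nonseparable [13] versions.

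Our method takes its subtraction step from VAMP, and its random probe for the divergence from [9, 14]. To our knowledge, the comparison with every retrained member of an arbitrary convex family, for a general loss, is new.

### 2.3 High-Dimensional Learning Theory

Studying a convex estimator through a message-passing iteration goes back to [15, 16] and rests on Bolthausen's conditioning technique [17]. Gerbelot et al. [18] and Li and Sur [19] developed this approach for rotationally invariant designs. We use the same contraction argument. The gradient step in the proof of Theorem 4.2 is the debiasing step of [19].

Celentano and Montanari [20] bound the risk of convex-penalized least squares from below by that of Bayes message passing. Tan, Yang and Rush [21] do so for rotationally invariant designs. We borrow the strategy of locating the estimator's fixed point relative to that of an algorithm. Their algorithm knows the prior. Ours has only validation data and the proximal maps of the given family.

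## 3 Anchored Cross-regularization Method

### 3.1 General Framework

Let $\mathcal L_{\rm train}$, $\mathcal L_{\rm val}$ and $\mathcal L$ be the training, validation and test losses on $\mathbb R^d$, and let $m$ be the validation sample size. Write

$$w_R=\arg\min_w\{\mathcal L_{\rm train}(w)+R(w)\},\qquad \mathrm{prox}_f(x)=\arg\min_w\{f(w)+\tfrac12\|w-x\|^2\}.$$

The benchmark is $\min_{R\in\mathcal R}\mathcal L(w_R)$, which no rule for selecting among retrained models can beat. We fix $\kappa\ge2$ and let $d,m\to\infty$. "With high probability" means with probability tending to one.

- **A1 (Losses).** $\mathcal L_{\rm train}$ is $\kappa^{-1}$-strongly convex. The gradients of $\mathcal L_{\rm train}$ and $\mathcal L$ are $\kappa$-Lipschitz and have norm at most $\kappa$ at $0$. An unknown deterministic unit vector $\beta$ satisfies $|\langle\nabla\mathcal L(0),\beta\rangle|\ge1/\kappa$.
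- **A2 (Symmetry).** The joint law of $(\mathcal L_{\rm train},\mathcal L)$ is unchanged when both are composed with the same rotation fixing $\beta$.
- **A3 (Validation).** For all $B,t>0$ there is $c>0$ such that, conditionally on $(\mathcal L_{\rm train},\mathcal L)$, any $w,w'$ of norm at most $B$ satisfy
$$\mathbb P\big(|\mathcal L_{\rm val}(w)-\mathcal L(w)|+|\langle\nabla\mathcal L_{\rm val}(w)-\nabla\mathcal L(w),w'\rangle|>t\big)\le4e^{-cm}.$$
- **A4 (Regularizers).** $\mathcal R$ is a deterministic family of closed convex functions $R:\mathbb R^d\to[0,\infty]$ with $R(0)=0$, and $\log|\mathcal R|=o(\min(m,d))$.

It suffices that A1 hold with high probability. Typical examples are linear models with logistic, Huber or squared loss, a small base weight decay, and a training set of size proportional to $d$. Assumption A2 holds when the input law is rotationally invariant and the labels depend on $x$ only through $\langle x,\beta\rangle$. This allows an unknown covariance with a uniformly random eigenbasis. It also holds for isotropic Gaussian mixtures with means $\pm\beta$. The signal $\beta$ is arbitrary and may have any structure that the regularizers exploit.

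### 3.2 Anchors and Noise Injection

The method uses the training data only through weight decay toward a point $x$:

$$\mathrm{prox}_{\mathcal L_{\rm train}/\mu}(x)=\arg\min_w\{\mathcal L_{\rm train}(w)+\tfrac\mu2\|w-x\|^2\}.$$

We call this a *fit*. The method maintains an anchor $u$, which behaves like a multiple of $\beta$ plus noise independent of the data. Its quality is the overlap $|\langle u,\beta\rangle|/\|u\|$.

A candidate update comes from one fit followed by one proximal map. After each map we subtract a multiple of its input, which preserves the independence. The injected noise serves as a probe for the right multiple.

Fix an integer $M$, and put $\Gamma=\{1/M,2/M,\dots,M\}$ and $\Pi=(\Gamma\cup-\Gamma)\times\Gamma^5$.

**Algorithm 1: Anchored Cross-regularization** (resolution $M$, step size $h$)

1. Set $u=0$ and $v=-\nabla\mathcal L_{\rm val}(0)$.
2. Draw fresh independent uniform unit vectors $\xi,\xi'$.
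3. *Training.* For each $\pi=(a,s,\mu,a',s',\lambda)\in\Pi$, set
$$x=au+s\xi,\qquad w_\pi=\mathrm{prox}_{\mathcal L_{\rm train}/\mu}(x),\qquad r=w_\pi-\frac{\langle w_\pi,\xi\rangle}{s}\,x.$$
4. *Regularization.* For each $\pi$ and each $R\in\mathcal R$, define
$$x'=a'r+s'\xi',\qquad\phi=\mathrm{prox}_{\lambda R}(x'),\qquad y_{\pi,R}=\phi-\frac{\langle\phi,\xi'\rangle}{s'}\,x'.$$
5. *Validation.* Choose $y\in\{\pm u\}\cup\{\pm y_{\pi,R}\}$ to maximize the score $\langle v-u,y\rangle$.
6. If the score exceeds $1/M$, set $u\leftarrow u+hy$ and go to line 2. Otherwise return the $w_\pi$ with the least validation loss.

## 4 Theoretical Analysis

Three results describe what validation gradients can achieve. The first concerns global optimality, the second concerns the gradient at a trained model, and the third shows that the symmetry cannot simply be dropped. Proofs are in the Appendix.

**Theorem 4.1 (Global Cross-validation Optimality).** *Assume A1–A4. For every $\varepsilon\in(0,1)$ there are $M$ and $1/h$, bounded by $\mathrm{poly}(\kappa/\varepsilon)$, such that with high probability Algorithm 1 stops after $\mathrm{poly}(\kappa/\varepsilon)$ fits and returns $w$ with*

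$$\mathcal L(w)\le\min_{R\in\mathcal R}\mathcal L(w_R)+\varepsilon.$$

*Each fit may be replaced by $O(\kappa^2\log d)$ steps of gradient descent.*

The number of fits depends on neither $d$ nor $\mathcal R$. The returned model competes with all the $w_R$ but need not be one of them.

For least squares we can analyze the validation gradient at an ordinary trained model. Let $\mathbf y\sim\mathcal N(\mathbf X\beta,\sigma^2I_n)$ given $(\mathbf X,\Sigma)$, let $H=\mathbf X^\top\mathbf X/n$, and up to additive constants let

$$\mathcal L_{\rm train}(w)=\tfrac1{2n}\|\mathbf y-\mathbf Xw\|^2+\tfrac{\lambda_0}2\|w\|^2,\qquad\mathcal L(w)=\tfrac12(w-\beta)^\top\Sigma(w-\beta).$$

- **A5 (Least squares).** The law of $(H,\Sigma)$ is invariant under simultaneous conjugation by rotations, and $\|H\|\le\kappa$. The numbers $\lambda_0$, $\mathrm{tr}H/d$, $\sigma^2d/n$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

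No other relation between $H$ and $\Sigma$ is required, so covariate shift is allowed. Assumption A5 implies A2, and with high probability A1 for a larger constant.

**Theorem 4.2 (One-Step Certificate).** *Assume A3–A5, and let $\xi$ be an independent uniform unit vector. For every $\varepsilon\in(0,1)$ there is $M\le\mathrm{poly}(\kappa/\varepsilon)$ such that, with high probability, the following holds for all $R,R'\in\mathcal R$. Let $g=\mathbf X^\top(\mathbf Xw_R-\mathbf y)/n$. Suppose that $|\langle\nabla\mathcal L_{\rm val}(w_R),\phi\rangle|\le1/M$ for $\phi=w_R$, for $\phi=g$, and for all*

$$\phi=\mathrm{prox}_{\lambda R'}\big(a(w_R-\eta g)+s\xi\big),\qquad a,\eta,s,\lambda\in\Gamma.$$

*Then $\mathcal L(w_R)\le\mathcal L(w_{R'})+\varepsilon$.*

So whenever retraining with $R'$ would help, the validation loss already has a descent direction that one training gradient reveals. The two regularizers may be arbitrarily far apart.

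**Theorem 4.3 (Exponential Cost without Symmetry).** *Let $k\to\infty$, $k=o(m)$ and $m=o(d)$. There are a family with two choices on each of $k$ layers, and a distribution over instances satisfying A1, A3 and A4 with $\kappa=2$, with the following property. Any algorithm that knows $\mathcal L_{\rm val}$, and queries values and gradients of $\mathcal L_{\rm train}$ at no more than $e^{k/200}$ points, returns $w$ with*

$$\mathcal L(w)\ge\min_{R\in\mathcal R}\mathcal L(w_R)+\tfrac1{10}$$

*with high probability.*

## 5 Norm-Based Regularization Examples

### 5.1 Layerwise L2 Regularization

Let $P_1,\dots,P_k$ project onto the blocks of a partition of the coordinates, which we call layers. Applied to each layer, the L2 rule of [1] writes $P_lw=\rho_l\theta_l$ with $\|\theta_l\|=1$. It updates $\theta_l$ on training data and $\rho_l$ on validation data. At a fixed point the training gradient has the form $-\sum_l\lambda_lP_lw$, and $\langle\nabla\mathcal L_{\rm val}(w),P_lw\rangle=0$ for every $l$.

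Strong convexity alone does not make such a point optimal. Take one layer in $\mathbb R^2$, with quadratic training and validation losses that have Hessian $\mathrm{diag}(1,3)$ and vanish at their minimizers $(2,4/3)$ and $(-2,2)$. The ridge path is $(\frac2{1+\lambda},\frac4{3+\lambda})$. At $\lambda=1$ the validation gradient $(3,-3)$ is orthogonal to $w=(1,1)$, so this is a fixed point. Its validation loss is $6$, against $139/24$ at $\lambda=3$. The optimum is not a fixed point: it is interior, and its nonzero gradient is orthogonal to the tangent of the path, which is not parallel to $w$.

Symmetry and high dimension remove this defect. Let $w_\lambda$ minimize $\mathcal L_{\rm train}(w)+\frac12\sum_l\lambda_l\|P_lw\|^2$.

**Corollary 5.1 (No Spurious Fixed Points).** *Assume A3, A5 and $k\log d=o(\min(m,d))$. Assume also that, with high probability, $\|\nabla\mathcal L_{\rm val}(0)\|$ and the Lipschitz constant of $\nabla\mathcal L_{\rm val}$ are at most $\mathrm{poly}(d)$. For every $\varepsilon\in(0,1)$ there is $\vartheta>0$ such that, with high probability, every $\lambda\in[0,\kappa]^k$ with $\sum_l|\langle\nabla\mathcal L_{\rm val}(w_\lambda),P_lw_\lambda\rangle|\le\vartheta$ satisfies*

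$$\mathcal L(w_\lambda)\le\min_{\lambda'\in[0,\kappa]^k}\mathcal L(w_{\lambda'})+\varepsilon.$$

### 5.2 L1, Nuclear and Derivative Norms

Let each layer choose among $J$ convex penalties, such as L1, nuclear or finite-difference norms of different strengths. Theorem 4.1 applies when $k\log J=o(\min(m,d))$. The score of $y_{\pi,R}$ equals

$$\Big\langle v-u-\frac{\langle v-u,x'\rangle}{s'}\,\xi',\ \mathrm{prox}_{\lambda R}(x')\Big\rangle,$$

which is a sum over layers. Lines 4 and 5 can therefore be carried out one layer at a time. The whole procedure matches all $J^k$ models using $kJ\,\mathrm{poly}(\kappa/\varepsilon)$ layerwise proximal maps.

## 6 Conclusion

Under rotational symmetry, validation gradients match exhaustive search over convex regularizers at a training cost independent of the size of the search. Noise injection is what turns a one-step test into a global one.

The results are asymptotic in the dimension, and the polynomial in Theorem 4.1 is far too large for practical use as it stands. Corollary 5.1 describes the fixed points of the original rule and does not prove that its dynamics converge. Nonconvex training losses, including those of neural networks, remain open.

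## A Theoretical Analysis

By A2 we may write $\mathcal L_{\rm train}=F\circ O$ and $\mathcal L=L_0\circ O$, where $O$ is a uniform rotation fixing $\beta$ and is independent of $(F,L_0)$. We condition on $(F,L_0)$ and treat an arbitrary deterministic sequence of such pairs. Note that $\mathrm{prox}_{\mathcal L_{\rm train}/\mu}(x)=O^\top\mathrm{prox}_{F/\mu}(Ox)$.

We write $x\approx x'$ when $\|x-x'\|\to0$ in probability. "Bounded" and "Lipschitz" are meant uniformly in $d$. We pass to subsequences freely, so that bounded scalars converge. Three standard facts are used.

- A Lipschitz function of boundedly many independent Haar rotations of dimension at least $d-1$, in the Frobenius metric, deviates from its mean by $t$ with probability at most $2e^{-cdt^2}$ [22, Theorem 5.17]. This also covers uniform unit vectors.
- Inner products of Lipschitz maps of boundedly many $\mathcal N(0,I/d)$ vectors, bounded at $0$, have variance $O(1/d)$. This follows from the Gaussian Poincaré inequality.
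- Proximal maps are 1-Lipschitz, and $\|\mathrm{prox}_{\lambda f}(x)-\mathrm{prox}_{\lambda'f}(x)\|\le|1-\lambda'/\lambda|\,\|x-\mathrm{prox}_{\lambda f}(x)\|$.

### A.1 Gaussian Approximation

A *Gaussian family* consists of vectors $c\beta+\sum_jb_jz_j$ with bounded deterministic coefficients, where the boundedly many $z_j$ are independent $\mathcal N(0,I/d)$. For a nondegenerate member $X$ and a Lipschitz map $P$, put

$$\alpha(P,X)=\tfrac1d\,\mathbb E\,\mathrm{tr}\nabla P(X),\qquad\mathsf D(P,X)=P(X)-\alpha(P,X)X.$$

Stein's identity gives

$$\mathbb E\langle P(X),z_j\rangle=b_j\,\alpha(P,X),\qquad\mathbb E\langle\mathsf D(P,X),z_j\rangle=0.\tag{1}$$

A *program* starts from $\beta$ and boundedly many independent uniform unit vectors, called noise vectors. These are *anchors*, as is any linear combination of anchors with bounded deterministic coefficients. The program applies boundedly many operations of two kinds.

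- From an anchor $u$, form the *report* $\mathrm{prox}_{\mathcal L_{\rm train}/\mu}(u)-\alpha u$.
- From a report $r$ and a noise vector $\xi$, form $x=ar+s\xi$ and the new anchor $P(x)-\alpha x$. Here $a,s$ are bounded and deterministic, and $P$ is a deterministic proximal map with $P(0)=0$.

We require $\alpha\approx\alpha(\mathrm{prox}_{F/\mu},U)$ in the first case and $\alpha\approx\alpha(P,X)$ in the second. The vectors $U\approx Ou$ and $X\approx x$ are supplied inductively by the next lemma, and are nondegenerate in all our uses. The lemma is a form of VAMP state evolution [11, 13]. We prove the version we need.

**Lemma A.1 (State Evolution).** *Along a subsequence, any program can be coupled with two Gaussian families as follows. For every anchor $u$, we have $Ou\approx U$ for a member $U$ of the first. Every report and every noise vector is $\approx$ a member of the second, and the members for reports are independent of those for noise vectors.*

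*Proof.* Write the noise vectors as normalized Gaussians $g_i$. We maintain orthonormal lists $e_0=\beta,e_1,\dots$ and $\tilde e_0=\beta,\tilde e_1,\dots$. Given everything revealed so far, $O$ is uniform subject to $Oe_i=\tilde e_i$ for all $i$. Each index $i\ge1$ has one of two types.

- *Anchor type:* $\tilde e_i\approx\tilde z_i$, and $e_i\approx$ a Lipschitz function of the $g$'s and $z$'s.
- *Report type:* $e_i\approx z_i$, and $\tilde e_i\approx$ a Lipschitz function of the $\tilde z$'s.

All the $g_i,z_i,\tilde z_i$ are independent $\mathcal N(0,I/d)$. We also maintain that each anchor is $\approx$ a deterministic combination of $\beta$ and the $e_i$ of anchor type, and likewise for reports. These properties imply the lemma.

Consider a new anchor. It is $\approx Y$, where $Y$ is either some $g_i$ or $\mathsf D(P,X)$, a Lipschitz function of revealed $g$'s and $z$'s. Its norm and its inner products with the $e_i$ converge to constants along a subsequence. For indices of report type these constants vanish, by (1) or by independence.

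If the component of $Y$ orthogonal to the list tends to zero, nothing needs to be added. Otherwise normalize it to a vector $e$, and reveal $Oe$. This vector is uniform on the unit sphere orthogonal to the $\tilde e_i$. It is therefore the normalized projection of a fresh Gaussian $\tilde z$, constructed with auxiliary randomness independent of $O$. The list has bounded length, so $Oe\approx\tilde z$. Append $(e,Oe)$ with anchor type.

For a new report $r$ we have $Or\approx\mathsf D(\mathrm{prox}_{F/\mu},U)$, a Lipschitz function of the $\tilde z$'s. Repeat the argument with the two lists exchanged and $O^\top$ in place of $O$. ∎

### A.2 The Anchor Alternative

For a random vector $Y$, put $c(Y)=\mathbb E\langle Y,\beta\rangle$ and $\varrho(Y)=(\mathbb E\|Y\|^2)^{1/2}$. Let

$$Y^\circ=c(Y)\beta+\sqrt{\varrho(Y)^2-c(Y)^2}\,z$$

with a fresh $z\sim\mathcal N(0,I/d)$. Since $O$ preserves norms and fixes $\beta$, the Gaussian vector assigned to a report has the law of $\mathsf D(\mathrm{prox}_{F/\mu},U)^\circ$, up to $o(1)$ in its coefficients.

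The next proposition is the main step. Either one cycle through $R$ takes an anchor of overlap at most $q$ to a larger overlap than $q$, or an anchor of overlap at most $q$ reproduces $w_R$.

**Proposition A.2 (Anchor Alternative).** *For $\zeta\in(0,1)$ there is $A$ with $\kappa\le A\le\mathrm{poly}(\kappa/\zeta)$ such that the following holds. For any sequences of regularizers $R$ and numbers $q\in[0,1]$, there are $\mu,a',s',\lambda\in[1/A,A]$ and*

$$U=c\beta+\sqrt{\varrho^2-c^2+\delta^2}\,z,\qquad|c|\le q\varrho,\quad0\le\varrho\le A,\quad1/A\le\delta\le1,$$

*with this property. Define*

$$X=a'\,\mathsf D(\mathrm{prox}_{F/\mu},U)^\circ+s'z',\qquad Y=\mathsf D(\mathrm{prox}_{\lambda R},X),$$

*where $z'$ is a fresh Gaussian. Suppose that along a subsequence*

$$|c(Y)|\le q\,\varrho(Y)+1/A.\tag{2}$$

*Then along a further subsequence some program has an anchor $u$ with $Ou\approx U$ and, with high probability, $\|\mathrm{prox}_{\mathcal L_{\rm train}/\mu}(u)-w_R\|\le\zeta$.*

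*Proof.* Set $K=28\kappa^5/\zeta$, $\tau=2/K$, $B=8K^4$ and $\delta=\zeta/(12K^4)$.

**Step 1 (Smoothing).** Let

$$f(w)=\min_x\Big\{R(x)+\frac{\|w-x\|^2}{2\tau}\Big\}+\frac\tau2\|w\|^2,$$

and let $\bar w$ minimize $\mathcal L_{\rm train}+f$. Both $f$ and $F$ are $K^{-1}$-strongly convex and $K$-smooth, and $\nabla f(0)=0$.

Put $p=-\nabla\mathcal L_{\rm train}(w_R)\in\partial R(w_R)$. Since $\langle p,w_R\rangle\ge0$, A1 gives $\|w_R\|\le\kappa^2$ and $\|p\|\le2\kappa^3$. At $w_R+\tau p$, the first term of $f$ has gradient $p$. So $\nabla(\mathcal L_{\rm train}+f)$ has norm at most $5\kappa^4\tau$ there, and

$$\|\bar w-w_R\|\le7\kappa^5\tau=\zeta/2.\tag{3}$$

For $\gamma>0$, put $b=\gamma/(\gamma+\tau)$, $\lambda=\tau+1/(\gamma+\tau)$ and $\theta=1-\tau/\lambda$. The formula for the proximal map of a Moreau envelope gives $\mathrm{prox}_{f/\gamma}(x)=(1-\theta)bx+\theta\,\mathrm{prox}_{\lambda R}(bx)$. Hence

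$$\mathsf D(\mathrm{prox}_{f/\gamma},Z)=\theta\,\mathsf D(\mathrm{prox}_{\lambda R},bZ).\tag{4}$$

Now let $\gamma\in[1/K,K]$, and let $P$ be $\mathrm{prox}_{f/\gamma}$ or $\mathrm{prox}_{F/\gamma}$. Its Jacobian is almost everywhere symmetric, with eigenvalues $j\in[\frac\gamma{\gamma+K},\frac\gamma{\gamma+1/K}]$. These satisfy $j(1-j)\ge1/(4K^2)$. So $\alpha=\alpha(P,Z)$ obeys

$$\frac{\gamma(1-\alpha)}\alpha\in[1/K,K],\qquad\frac1{1-\alpha}\le2K^2,\qquad\frac1d\,\mathbb E\|\nabla P(Z)-\alpha I\|_F^2\le(1-K^{-2})\alpha(1-\alpha).\tag{5}$$

**Step 2 (A fixed point of low overlap).** Consider the compact convex set

$$\mathcal C=\{(c,\varrho,\mu):|c|\le q\varrho,\ 0\le\varrho\le B,\ 1/K\le\mu\le K\}.$$

Given a point of $\mathcal C$, define $U$ as in the statement. Then define, in order,

$$\alpha_2=\alpha(\mathrm{prox}_{F/\mu},U),\quad S_2=\frac{\mathrm{prox}_{F/\mu}-\alpha_2\,\mathrm{id}}{1-\alpha_2},\quad\gamma=\frac{\mu(1-\alpha_2)}{\alpha_2},\quad Z=S_2(U)^\circ+\delta z',$$

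$$\alpha_1=\alpha(\mathrm{prox}_{f/\gamma},Z),\quad S_1=\frac{\mathrm{prox}_{f/\gamma}-\alpha_1\,\mathrm{id}}{1-\alpha_1},\quad\mu^+=\frac{\gamma(1-\alpha_1)}{\alpha_1}.$$

Let $c^+=c(S_1(Z))$, $\varrho^+=\varrho(S_1(Z))$ and $t=B/\max(B,\varrho^+)$. Let $\hat c$ be $c^+$ clipped to $[-q\varrho^+,q\varrho^+]$.

By (5), the map $(c,\varrho,\mu)\mapsto(t\hat c,t\varrho^+,\mu^+)$ sends $\mathcal C$ into itself. It is continuous by (1), because both noise levels are at least $\delta$. Take a fixed point, which exists by Brouwer's theorem. Since $\mu^+=\mu$,

$$\alpha_1=1-\alpha_2=\gamma/(\gamma+\mu)=:\alpha.\tag{6}$$

This defines $U$ and $\mu$. Take $b,\lambda$ from Step 1, and set $a'=b/(1-\alpha_2)$ and $s'=b\delta$. Then $X=bZ$, and (4) gives $S_1(Z)=\theta Y/(1-\alpha_1)$. Choose $A\ge4K^2B/\delta^2$, polynomial in $K$, so that all parameters lie in the stated ranges.

Assume (2) from now on. Then $\chi=c-tc^+$ satisfies $|\chi|\le2K^2/A\le\delta^2/(2B)$. Since $|c|\le t|c^+|\le B$, the number $\psi^2=(tc^+)^2-c^2+\delta^2$ lies in $[\delta^2,2\delta^2]$.

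**Step 3 (A stationary program).** With noise vectors $\xi_0,\xi_1,\xi_2$, start from $u_0=c\beta+\sqrt{\varrho^2-c^2+\delta^2}\,\xi_0$ and iterate

$$r_j=O^\top S_2(Ou_j),\qquad u_{j+1}=tS_1(r_j+\delta\xi_1)+\chi\beta+\psi\xi_2.$$

We claim that each finite run is a program, with $Ou_j\approx U_j$ and $r_j+\delta\xi_1\approx Z_j$, where $U_j$ has the law of $U$ and $Z_j$ has the law of $Z$. The claim for $u_j$ makes $r_j$ a multiple of a report, and Lemma A.1 gives the claim for $Z_j$. Then $u_{j+1}$ is an anchor. Its component along $\beta$ is $\approx tc^++\chi=c$. Since $Z_j$ is independent of $\xi_2$, its orthogonal part has squared norm

$$\approx t^2\big((\varrho^+)^2-(c^+)^2\big)+\psi^2=\varrho^2-c^2+\delta^2.$$

This closes the induction.

Let $V,V'$ be nondegenerate members of a Gaussian family with the same law, and let $S$ be Lipschitz. Expand $S$ in Hermite polynomials and apply $1-x^n\le n(1-x)$ to the correlation $x\in[-1,1]$. This gives

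$$\mathbb E\|S(V)-S(V')\|^2\le\tfrac1d\,\mathbb E\|\nabla S(V)\|_F^2\cdot\mathbb E\|V-V'\|^2.$$

Apply this to $S_2$ and then to $S_1$. By (5) and (6), the limiting value of $\|u_{j+1}-u_j\|^2$ shrinks at each iteration by a factor of at most

$$(1-K^{-2})^2\,\frac{\alpha_2}{1-\alpha_2}\,\frac{\alpha_1}{1-\alpha_1}=(1-K^{-2})^2.$$

For a large fixed $j$ we thus have $\|u_{j+1}-u_j\|\le\delta$ with high probability. Put $u=u_j$, $r=r_j$ and $u'=S_1(r)$. As $S_1$ is $2K^2$-Lipschitz,

$$\|u-tu'\|\le\iota:=3K^2\delta.\tag{7}$$

**Step 4 (Identification).** Put $\omega=\gamma\mu/(\gamma+\mu)\le K$, and define $W(x)=\alpha r+(1-\alpha)x$ and $G(x)=\omega(x-r)$. By (6), $W(u)=\mathrm{prox}_{\mathcal L_{\rm train}/\mu}(u)$ and $W(u')=\mathrm{prox}_{f/\gamma}(r)$. The two optimality conditions read

$$\nabla\mathcal L_{\rm train}(W(u))=G(u),\qquad\nabla f(W(u'))=-G(u').$$

Let $\tilde w=W(tu')$. By (7),

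$$\|\tilde w-W(u)\|\le\iota,\qquad\|\nabla\mathcal L_{\rm train}(\tilde w)-G(tu')\|\le2K\iota\le K.\tag{8}$$

We first show that $t=1$. The function $Q(x)=\langle W(x),G(x)\rangle$ is a convex quadratic with $Q(0)\le0$. Also $Q(u')\le0$, because $f$ is convex and minimized at $0$. Hence $Q(tu')\le0$, and (8) gives

$$\|\tilde w\|^2/K\le\langle\tilde w,\nabla\mathcal L_{\rm train}(\tilde w)-\nabla\mathcal L_{\rm train}(0)\rangle\le2K\|\tilde w\|.$$

So $\|W(u)\|\le3K^2$, and $u=W(u)+\nabla\mathcal L_{\rm train}(W(u))/\mu$ has norm at most $7K^4$. If $t<1$, then $\varrho=B=8K^4$, which contradicts $\|u\|^2\approx\varrho^2+\delta^2$. Thus $t=1$ for large $d$.

Now (8) says that $\|\nabla(\mathcal L_{\rm train}+f)(\tilde w)\|\le2K\iota$. This objective is $(2/K)$-strongly convex, so $\|W(u)-\bar w\|\le2K^2\iota=\zeta/2$. Combine this with (3). ∎

### A.3 Proof of Theorem 4.1

We choose $\zeta$, $A$, $\vartheta$, $M$ and $h$ in this order. Each is polynomially bounded above and below in terms of $\kappa/\varepsilon$.

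While $\|u\|\le3\kappa$, every candidate in line 5 has norm at most some $C_M\le\mathrm{poly}(\kappa M)$. Set $h=1/(MC_M^2)$ and $T=\lceil2\kappa^2M/h\rceil+1$.

**Step 1 (Uniform concentration).** A *path* is a sequence of at most $T$ choices in line 5. By A4 there are $e^{o(\min(m,d))}$ paths. The vectors computed along a fixed path do not involve the validation data. They are bounded Lipschitz functions of $O$ and the noise vectors. By strong convexity, so is each $w_R$.

Let $\ell=-\nabla\mathcal L(0)$. Take union bounds in A3 and in the concentration inequality for rotations. With high probability, uniformly over paths, over $\pi$ and over $R$:

- replacing $v$ by $\ell$, or $\mathcal L_{\rm val}$ by $\mathcal L$, changes each score, each $\langle v,u\rangle$ and each loss by $o(1)$;
- each of $\langle\ell-u,y\rangle$, $\mathcal L(w_\pi)$ and $\mathcal L(w_R)$ is within $o(1)$ of its mean.

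Solving each fit only to accuracy $1/d$ takes $O(\kappa^2\log d)$ gradient steps. It moves every vector by $o(1)$, and the same conclusions hold.

**Step 2 (Termination).** Let $\Phi(u)=\langle v,u\rangle-\frac12\|u\|^2$. Each update raises $\Phi$ by at least $h/M-h^2C_M^2/2=h/(2M)$. By Step 1,

$$0\le\Phi(u)\le\kappa\|u\|-\tfrac12\|u\|^2+o(1).$$

So $\|u\|\le3\kappa$ is maintained and $\Phi\le\kappa^2$. The algorithm stops within $T$ rounds, each of which uses $2M^6$ distinct fits.

**Step 3 (Reduction to a fixed path).** Fix deterministic sequences of paths and regularizers $R$. Suppose that in the round following the path, all scores $\langle\ell-u,y\rangle$ have mean at most $1/M+o(1)$. By Step 1, it suffices to show that every subsequence has a further subsequence on which

$$\min_{\pi\in\Pi}\mathbb E\mathcal L(w_\pi)\le\mathbb E\mathcal L(w_R)+\varepsilon/2.\tag{9}$$

A fixed path is a program. Indeed, $\xi$ and $\xi'$ are fresh in each round. So by Lemma A.1 and (1), the coefficients $\langle w_\pi,\xi\rangle/s$ and $\langle\phi,\xi'\rangle/s'$ are $\approx$ the required values.

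Let $c_0=\lim\langle\ell,\beta\rangle$, so that $|c_0|\ge1/\kappa$. For every anchor $y$, Lemma A.1 gives

$$\langle\ell,y\rangle=-\langle\nabla L_0(0),Oy\rangle\approx c_0\langle\beta,y\rangle.\tag{10}$$

Let $c_u$ and $\varrho_u$ be the limits of $\langle u,\beta\rangle$ and $\|u\|$. The candidates $\pm u$ give $|c_0c_u-\varrho_u^2|\le1/M$. Set $q=|c_u|/\varrho_u$ if $\varrho_u>\vartheta$, and $q=0$ otherwise. For $M\ge\vartheta^{-2}$, both cases give

$$\varrho_u\le|c_0|q+\vartheta.\tag{11}$$

**Step 4 (Stopping implies optimality).** Apply Proposition A.2 to $R$ and $q$. Put $a=c/c_u$ if $q>0$, and $a=0$ otherwise. Then $|a|\varrho_u\le\varrho$ and $|a|\le A/\vartheta$. Put $s^2=\varrho^2+\delta^2-a^2\varrho_u^2\ge\delta^2$. With these choices, $O(au+s\xi)\approx U$.

Run lines 3 and 4 at the real parameter $\pi^*=(a,s,\mu,a',s',\lambda)$. By Lemma A.1,

$$y_{\pi^*,R}\approx Y,\qquad\mathcal L(w_{\pi^*})\approx\mathbb EL_0(\mathrm{prox}_{F/\mu}(U)).\tag{12}$$

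Rounding $\pi^*$ to $\Pi$ changes the score and the loss by at most $\mathrm{poly}(A/\vartheta)/M$. For $M$ large enough, it follows that $|\langle\ell-u,y_{\pi^*,R}\rangle|\le\vartheta$ with high probability. By (10), (11) and Cauchy–Schwarz,

$$|c(Y)|\le q\,\varrho(Y)+\kappa\vartheta\,(\varrho(Y)+1)+o(1).$$

Since $\varrho(Y)\le\mathrm{poly}(A)$, a choice $\vartheta=1/\mathrm{poly}(A)$ yields (2).

The proposition now places $w_R$ within $\zeta$ of the fit to an anchor with the same Gaussian law $U$. As $\|w_R\|\le\kappa^2$, with high probability

$$|\mathcal L(w_R)-\mathbb EL_0(\mathrm{prox}_{F/\mu}(U))|\le3\kappa^3\zeta+o(1).$$

Take $\zeta=\varepsilon/(12\kappa^3)$, and take $M$ large enough that rounding costs at most $\varepsilon/8$. Then (12) gives (9). ∎

### A.4 Proof of Theorem 4.2

Write $\overline Q=\mathrm{tr}Q/d$, $\sigma_*^2=\sigma^2d/n$ and $b=\mathbf X^\top(\mathbf y-\mathbf X\beta)/n$. For $\gamma\ge\lambda_0$, put

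$$G_\gamma=\gamma(H+\gamma I)^{-1},\qquad B_\gamma=G_\gamma/\overline{G_\gamma H}.$$

The eigenvalues of both matrices lie between $1/\mathrm{poly}(\kappa)$ and $\mathrm{poly}(\kappa)$.

**Step 1 (Trace identities).** Let $Q$ be a product of at most six factors among $H$, $\Sigma$ and the $G_\gamma$. By A5, the three quantities

$$\beta^\top Q\beta-\overline Q,\qquad\beta^\top Qb,\qquad b^\top Qb-\sigma_*^2\,\overline{QH}$$

have mean zero and variance $O(1/d)$. They are Lipschitz in each $1/\gamma\in(0,\kappa]$, so they vanish uniformly in probability. They are also unchanged by rotations fixing $\beta$. We may therefore assume that they vanish for the conditioned data. For anchors $y,y'$, Lemma A.1 then gives

$$y^\top Qy'\approx\overline Q\langle y,y'\rangle,\qquad y^\top Qb\approx0,\qquad b^\top Qb\approx\sigma_*^2\,\overline{QH}.\tag{13}$$

The same identities hold for members of a Gaussian family, with the unrotated data.

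Define

$$V(\nu,\gamma)=\nu\,\overline{(B_\gamma H-I)^2}+\sigma_*^2\,\overline{B_\gamma^2H},\qquad W(\nu,\gamma)=\overline{\Sigma\,G_\gamma^2\,(\nu I+\sigma_*^2H/\gamma^2)}.$$

Both are nondecreasing and $\mathrm{poly}(\kappa)$-Lipschitz in $\nu$. When $\nu=\sigma_*^2/\gamma$, both $V(\nu,\cdot)$ and $W(\nu,\cdot)$ are minimized at $\gamma$:

- For $V$, we have $V(\nu,\gamma')+\nu=\nu\,\overline{B_{\gamma'}^2H(H+\gamma I)}$. Cauchy–Schwarz gives $1=\overline{B_{\gamma'}H}^{\,2}\le\overline{B_{\gamma'}^2H(H+\gamma I)}\cdot\overline{H(H+\gamma I)^{-1}}$, with equality at $\gamma'=\gamma$.
- For $W$, the function $(\gamma'^2\nu+\sigma_*^2x)/(x+\gamma')^2$ is minimized at $\gamma'=\gamma$ for every eigenvalue $x\ge0$ of $H$, and $\Sigma\succeq0$.

**Step 2 (Consequences of stationarity).** Argue as in Steps 1 and 3 of Section A.3. It suffices to treat fixed sequences $R,R'$ for which the hypothesis holds with high probability, with $\mathcal L$ and $2/M$ in place of $\mathcal L_{\rm val}$ and $1/M$.

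Fix $\zeta=\varepsilon/\mathrm{poly}(\kappa)$ and let $A$ be the corresponding constant of Proposition A.2. Below, $\Delta$ denotes a bound of the form $\mathrm{poly}(A)/M$, which may change from line to line.

Apply Proposition A.2 to $R$ with $q=1$, where (2) is automatic, and with accuracy $1/M$. We obtain an anchor $u_*$ whose fit $w$, at some $\mu$, is within $1/M$ of $w_R$. From now on $g$ is the unpenalized training gradient at $w$, and $p=\nabla\mathcal L(w)$. By Lipschitz continuity, the hypothesis holds at $w$ with bound $\Delta$, for all real parameters between $1/\mathrm{poly}(A)$ and $\mathrm{poly}(A)$.

Put $\gamma=\mu+\lambda_0$, $G=G_\gamma$, $u=\mu u_*/\gamma$ and $e=\beta-u$. The normal equations give

$$u=w+g/\gamma,\qquad w-\beta=G(b/\gamma-e),\qquad g=-G(He+b).$$

Let $\nu=\lim\|e\|^2$. By (13), for every anchor $y$,

$$\langle p,y\rangle\approx-\overline{\Sigma G}\,\langle e,y\rangle,\qquad\langle p,g\rangle\approx\overline{\Sigma G^2H}\,(\nu-\sigma_*^2/\gamma),\qquad2\mathcal L(w)\approx W(\nu,\gamma).\tag{14}$$

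Both traces are at least $1/\mathrm{poly}(\kappa)$. The hypotheses for $w$ and $g$ therefore give $|\langle e,u\rangle|\le\Delta$ and $|\nu-\sigma_*^2/\gamma|\le\Delta$.

Let $q=\min(1,\lim\|u\|)$. Since $1-\|u\|^2=\|e\|^2+2\langle e,u\rangle$, we have $1-q^2\ge\nu-\Delta$. By Step 1, every $\gamma'\ge\lambda_0$ satisfies

$$V(1-q^2,\gamma')\ge V(\nu,\gamma)-\Delta,\qquad W(1-q^2,\gamma')\ge W(\nu,\gamma)-\Delta.\tag{15}$$

**Step 3 (One gradient step imitates the competitor).** Put $\eta=\overline G/\overline{GH}$ and $r=w-\eta g$. The report of $u_*$ is $w-\overline Gu=(\overline{GH}/\gamma)\,r$. Using $G+GH/\gamma=I$, we find

$$r-\beta=(B_\gamma H-I)e+B_\gamma b.$$

By Lemma A.1 and (13), $r\approx\beta+\sqrt{V(\nu,\gamma)}\,z$ for a Gaussian $z$.

Apply Proposition A.2 to $R'$ and $q$ with accuracy $\zeta$. Call its weight decay $\mu'$, and put $\gamma'=\mu'+\lambda_0$. Write $\beta=\theta U+e'$ with $\theta=c/(\varrho^2+\delta^2)$. Then $\langle e',U\rangle\approx0$ and $\lim\|e'\|^2\ge1-q^2$. With the unrotated data, direct computation gives

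$$\mathsf D(\mathrm{prox}_{F/\mu'},U)=a_0\big[\beta+(B_{\gamma'}H-I)e'+B_{\gamma'}b+C_1U\big],\tag{16}$$

$$\mathrm{prox}_{F/\mu'}(U)-\beta=G_{\gamma'}(b/\gamma'-e')+C_2U.\tag{17}$$

Here $a_0=\overline{G_{\gamma'}H}/\gamma'$, the matrix $C_1=\mu'(B_{\gamma'}-\overline{B_{\gamma'}}I)+\theta(B_{\gamma'}H-I)$ has trace zero, and $C_2=(\mu'/\gamma'-\theta)G_{\gamma'}$.

By (13), the four terms in (16) are asymptotically orthogonal. So the vector $X$ of the proposition has signal coefficient $a=a'a_0$ up to $o(1)$. By (15), its squared noise level is at least

$$a^2V(1-q^2,\gamma')+s'^2-o(1)\ \ge\ a^2V(\nu,\gamma)+A^{-2}-\Delta.$$

For $M$ large there is therefore $s\ge1/(2A)$ with $ar+s\xi\approx X$. All of $a,\eta,s,\lambda$ lie between $1/\mathrm{poly}(A)$ and $\mathrm{poly}(A)$.

**Step 4 (Conclusion).** The vector

$$y=\mathrm{prox}_{\lambda R'}(ar+s\xi)-\alpha(\mathrm{prox}_{\lambda R'},X)\,(ar+s\xi)$$

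is an anchor, and $y\approx Y$. The hypothesis and $\langle p,\xi\rangle\approx0$ give $|\langle p,y\rangle|\le\Delta$. By (14), $|\langle e,y\rangle|\le\Delta$, so $|\langle\beta,y\rangle|\le\|u\|\|y\|+\Delta$. Once $\Delta<1/A$, this gives (2) when $q<1$. When $q=1$, (2) is automatic.

By Proposition A.2, then (17) and (13), then (15) and (14), with high probability

$$2\mathcal L(w_{R'})\ge W(1-q^2,\gamma')-\mathrm{poly}(\kappa)\zeta\ge2\mathcal L(w_R)-\mathrm{poly}(\kappa)\zeta-\Delta.$$

Our choice of $\zeta$, followed by a large enough $M$, makes the error smaller than $\varepsilon$. ∎

### A.5 Proof of Corollary 5.1

The map $\lambda\mapsto w_\lambda$ is Lipschitz for the maximum norm on $\lambda$. Round $\lambda$ and $\lambda'$ to a grid of spacing $d^{-C}$. For a large constant $C$, this changes the test losses and the sum in the hypothesis by $o(1)$. The grid satisfies A4.

We check the hypothesis of Theorem 4.2. We have $g=-\sum_l(\lambda_0+\lambda_l)P_lw_\lambda$, and each proximal map is a linear contraction $D=\sum_lc_lP_l$. So every direction $\phi$ in the theorem has the form $\sum_lb_lP_lw_\lambda+sD\xi$, with $|b_l|\le\mathrm{poly}(\kappa M)$ and $0\le s\le M$.

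By A3 and concentration on the sphere, $\langle\nabla\mathcal L_{\rm val}(w_\lambda),D\xi\rangle\to0$ in probability, uniformly over the grid. The remaining term contributes at most $\mathrm{poly}(\kappa M)\vartheta+o(1)$. This is below $1/M$ for small $\vartheta$. Apply Theorem 4.2 with accuracy $\varepsilon/2$. ∎

### A.6 Proof of Theorem 4.3

**Step 1 (Construction).** Write $\mathbb R^d=(\mathbb R^2)^k\oplus E$. For $\rho\in\{\pm1\}^k$, let $R_\rho$ constrain layer $l$ to the line through $(1,\rho_l)$ and leave $E$ free. Let $e_0$ and $e_\rho$ be the unit vectors with layers $(1,0)/\sqrt k$ and $(0,\rho_l)/\sqrt k$.

Independently draw $\rho$ uniformly, $\beta$ uniformly on the unit sphere of $E$, and a standard Gaussian $z$ in $E$. Set

$$C=\{w:\|w\|\le2,\ \langle e_\rho-\beta,w\rangle\le\tfrac12\},\qquad\mathcal L_{\rm train}(w)=\tfrac12\|w-2e_0\|^2+\tfrac12\mathrm{dist}(w,C)^2,$$

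$$\mathcal L(w)=\tfrac12\|P_Ew-\beta\|^2,\qquad\mathcal L_{\rm val}(w)=\mathcal L(w)-\langle z,w\rangle/\sqrt m.$$

For each $(\rho,\beta)$, assumptions A1, A3 and A4 hold with $\kappa=2$.

**Step 2 (The best model).** Let $w^*=\frac{13}{14}(e_0+e_\rho)+\frac17\beta$. Its projection onto the half-space is $w^*-\frac17(e_\rho-\beta)$. This point has norm below $2$, so it is also the projection onto $C$. Hence $\nabla\mathcal L_{\rm train}(w^*)=\frac{15}{14}(e_\rho-e_0)$, which is orthogonal to the constraint subspace of $R_\rho$. Thus $w_{R_\rho}=w^*$, and $\mathcal L(w^*)=18/49$.

**Step 3 (Queries reveal nothing).** The validation loss depends on the instance only through $o=\beta+z/\sqrt m$. Given $o$, the density of $\beta$ relative to the uniform law is at most $e^{2m\|o\|}$, which is $e^{o(d)}$ with high probability. On that event, for each fixed $t>0$, any unit vector chosen from $o$ and independent randomness has inner product above $t$ with $\beta$ with conditional probability $e^{-\Omega(d)}$.

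Run the algorithm against the training loss in which $C$ is replaced by the ball of radius $2$. Its queries and output then depend only on $o$ and its own randomness. Let $\bar w$ be the projection of a query onto the ball. Hoeffding's inequality gives $\mathbb P(\langle e_\rho,\bar w\rangle>\frac14)\le e^{-k/128}$. The event $|\langle\beta,\bar w\rangle|>\frac14$ has conditional probability $e^{-\Omega(d)}$.

By a union bound over the $e^{k/200}$ queries, with high probability every $\bar w$ lies in $C$. The true loss then returns the same values and gradients, so the two runs coincide. Their common output has $\langle\beta,P_Ew\rangle\le o(1)\|P_Ew\|$ with high probability, and hence $\mathcal L(w)\ge\frac12-o(1)$. Finally, $\frac12-\frac{18}{49}>\frac1{10}$. ∎
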